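\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\title{\bf A One-Step Counting Proof of the Lower Bound Theorem
for Sparse Probabilistic Boolean Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A Probabilistic Boolean Network (PBN) models gene regulation by switching at
random among several Boolean Networks (BNs). Fok, Wong and Ching proved that
at least $4d/3$ BNs are needed whenever two columns of the transition matrix
have $d$ positive entries each and share no positive value. In this paper, we
prove their theorem in full by a single count, with no lemmas. Each positive
entry of the two columns gives one token to the first BN contributing to it
and one to the last. This hands out $4d$ tokens, and no BN can receive more
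than three. The count applies equally to any number of columns, and a small
construction shows that the bound is best possible for every $d\ge 2$.
\end{abstract}

\section{Introduction}

\subsection{Boolean Networks and Probabilistic Boolean Networks}

Boolean Networks (BNs) go back to Kauffman's work on gene regulation
\cite{Kauffman}. A BN with $n$ binary nodes has $2^n$ global states, and each
state has one successor. Its dynamics are thus recorded by a \emph{BN matrix}:
a $2^n\times 2^n$ matrix of zeros and ones with exactly one $1$ in each column.

A Probabilistic Boolean Network (PBN) \cite{Shmulevich} draws a BN at random at
every time step. If the BN with matrix $A_r$ is drawn with probability $x_r$,
the resulting Markov chain has transition matrix $\sum_r x_rA_r$.

\subsection{Problem Formulation}

A \emph{transition probability matrix} (TPM) is a non-negative
$2^n\times 2^n$ matrix with all column sums equal to $1$. A
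\emph{decomposition of length $K$} of a TPM $P$ is an expression
\[
P=x_1A_1+x_2A_2+\cdots+x_KA_K
\]
with positive weights $x_r$ and distinct BN matrices $A_r$. The weights then
automatically add up to $1$, and each $A_r$ vanishes wherever $P$ does.
Constructing a sparse PBN means finding a short decomposition. Our concern is
how short a decomposition can be.

\subsection{Previous Work}

Decompositions have been computed by entropy methods \cite{CJC}, by matching
pursuit \cite{XBC} and by greedy entry removal \cite{FWC}. In the last of these
papers, Fok, Wong and Ching also proved lower bounds on $K$. The one they
single out as the strongest is the bound $K\ge 4d/3$ of
\cite[Theorem 4.8]{FWC}, restated below as Theorem \ref{thm:main}.

The integer analogue of the problem is known as the minimum common integer
partition problem. It was introduced by Chen, Liu, Liu and Jiang \cite{CLLJ},
who treated two multisets by splitting them into groups with equal sums.
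Woodruff \cite{Woodruff} treated several multisets through their
\emph{redundancy}, which measures how often values recur among them. A count of
graph components, which also yields the bound $4d/3$, appears in the work of
Etkind and Lev on doubly stochastic arrays \cite[proof of Theorem 3.1]{EL}.

\subsection{Our Contributions}

Our main contribution is a proof of Theorem \ref{thm:main} that consists of
one pigeonhole count and uses only the definitions. We have not seen this count
in earlier work. The hypothesis enters through an observation that we take
from \cite{FWC}: a term that alone supplies an entry in each of two columns
forces those entries to be equal.

As complements, we apply the count to several columns and show that the bound
is attained. Neither is needed for the main proof.

\subsection{Organization}

Section \ref{sec:existing} reviews the existing arguments. Section
\ref{sec:main} gives the new proof, demonstrates it numerically and compares it
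with them. Section \ref{sec:further} contains the two complements, and Section
\ref{sec:conclusion} concludes.

\subsection{Some Notations and Terminologies}

We write $P(k,c)$ for the entry of $P$ at \emph{position} $(k,c)$, that is, in
row $k$ and column $c$. The term $x_rA_r$ \emph{covers} this position if
$A_r(k,c)=1$. Thus each entry of $P$ is the total weight of the terms covering
its position. Equal entries at different positions are counted separately. As
in \cite{FWC}, $\langle k_1,\ldots,k_{2^n}\rangle$ denotes the BN matrix whose
column $c$ has its $1$ in row $k_c$.

\section{Existing Arguments for the Lower Bound}\label{sec:existing}

We know of two earlier routes to the bound. For a fair comparison, we give
each in the most economical form we can. Throughout this section, columns $i$
and $j$ have $d$ positive entries each and share no positive value.

\paragraph{Counting singletons.}
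The proof in \cite{FWC} passes through Proposition 4.1 and Lemmas 4.3 and 4.7
of that paper, and can be condensed as follows. Each of the two columns
partitions the $K$ terms into $d$ cells. Separate the singleton cells from the
larger ones, and let $s_i$ and $s_j$ be the numbers of singletons. Adding up
cell sizes gives $K\ge s_i+2(d-s_i)$ and $K\ge s_j+2(d-s_j)$. The two partitions
share no singleton, so $K\ge s_i+s_j$. Eliminating $s_i$ and $s_j$ from these
three inequalities gives the bound.

\paragraph{Counting components.}
In the manner of \cite{CLLJ,EL}, form a bipartite multigraph on the $2d$
positive positions, with one edge for each term. There are no isolated
vertices, and a component with two vertices would give two equal entries.
Hence the number $q$ of components is at most $2d/3$. A graph with $2d$
vertices and $q$ components has at least $2d-q$ edges, and eliminating $q$
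gives the bound.

\section{The First--Last Count and its Lower Bound Theorem}\label{sec:main}

\subsection{The Lower Bound Theorem}

\begin{theorem}[Fok, Wong and Ching]\label{thm:main}
Suppose that two distinct columns of a TPM $P$ have exactly $d$ positive
entries each, and that no positive number occurs in both. Then every
decomposition $P=x_1A_1+\cdots+x_KA_K$ satisfies $K\ge 4d/3$.
\end{theorem}

\begin{proof}
Let each of the $2d$ positive entries in the two columns give one token to the
first term covering its position and one token to the last (possibly the same
term). A term $x_rA_r$ covers just one position in each column, so it receives
at most four tokens. If it received four, it would be both the first and the
last, hence the only, term covering each of these two positions. Both entries
would then equal $x_r$, contrary to the hypothesis. So each term receives at
most three of the $4d$ tokens, and $4d\le 3K$.
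\end{proof}

\subsection{Numerical Demonstration of the First--Last Count}

Consider the matrix $P_1$ of \cite{FWC} and the decomposition found there:
\begin{align*}
P_1&=\begin{pmatrix}
0.1&0.5&0.6&0\\
0.4&0&0.2&0\\
0.5&0.2&0&1\\
0&0.3&0.2&0
\end{pmatrix}\\
&=0.2\langle2,3,2,3\rangle+0.5\langle3,1,1,3\rangle
+0.2\langle2,4,4,3\rangle+0.1\langle1,4,1,3\rangle .
\end{align*}
Columns $1$ and $3$ satisfy the hypothesis with $d=3$. Their twelve tokens go
to the following terms.
\begin{center}
\begin{tabular}{|l|ccc|ccc|}
\hline
Position&$(1,1)$&$(2,1)$&$(3,1)$&$(1,3)$&$(2,3)$&$(4,3)$\\
Entry&0.1&0.4&0.5&0.6&0.2&0.2\\
\hline
First covering term&4&1&2&2&1&3\\
Last covering term&4&3&2&4&1&3\\
\hline
\end{tabular}
\end{center}
Each of the four terms receives exactly three tokens, so here $4d=3K$.

\subsection{Comparison with the Existing Arguments}

The arguments of Section \ref{sec:existing} are already elementary, so the
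saving lies in the steps that disappear. Each of them builds an auxiliary
structure, introduces a statistic of it ($s_i$ and $s_j$, or $q$), bounds that
statistic from both sides and then eliminates it. The first also sorts the
entries into two classes, and the second needs a fact from graph theory.

The first--last count has none of these steps. An entry gives exactly two
tokens however many terms cover it, so the entries need not be classified and
the total is known in advance. The only estimate is that a term receives at
most three. The constant can be read off directly: $4$ is the number of tokens
within reach of a term, and $3$ says that it must miss one.

\section{Further Results Related to the Lower Bound Problem}\label{sec:further}

The count does not depend on having two columns, or on their having equally
many positive entries. The following inequality is a bound of Woodruff's
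redundancy type \cite{Woodruff}; we record it for its proof and claim no
priority for the statement.

\begin{proposition}\label{prop:several}
Suppose that $m\ge1$ columns of a TPM $P$ contain $N$ positive entries in
total, and that each positive number occurs in at most $t$ of these columns.
Then every decomposition of $P$ has length $K\ge 2N/(m+t)$.
\end{proposition}

\begin{proof}
Let each of the $N$ entries give two tokens as before. A term $x_rA_r$
receives at most two tokens from each column, and it receives two only if $x_r$
is an entry of that column. This can happen in at most $t$ columns, so the term
receives at most $m+t$ tokens. Hence $2N\le(m+t)K$.
\end{proof}

Theorem \ref{thm:main} is the case $m=2$, $t=1$, $N=2d$. Its hypothesis cannot
hold for $d=1$, since both columns would contain the value $1$. For every other
$d$, the bound is best possible.

\begin{proposition}
Whenever $2\le d\le 2^n$, some $2^n\times2^n$ TPM satisfies the hypothesis of
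Theorem \ref{thm:main} and has a decomposition of length $\lceil 4d/3\rceil$.
\end{proposition}

\begin{proof}
With $\vec e_p$ denoting a standard unit column vector, we have
\begin{align*}
U=\begin{pmatrix}1&2\\1&3\\6&3\end{pmatrix}
&=[\vec e_1,\vec e_1]+[\vec e_2,\vec e_1]
+3[\vec e_3,\vec e_2]+3[\vec e_3,\vec e_3],\\
V=\begin{pmatrix}1&2\\5&4\end{pmatrix}
&=[\vec e_1,\vec e_1]+[\vec e_2,\vec e_1]+4[\vec e_2,\vec e_2].
\end{align*}
Write $d=3u+2v$ with integers $u\ge0$ and $v\in\{0,1,2\}$. Stack $u$ copies of
$U$, $v$ copies of $V$ and $2^n-d$ zero rows. The two resulting columns have
the same sum and $d$ positive entries each, taken from the disjoint sets
$\{1,5,6\}$ and $\{2,3,4\}$. Divide by the common sum, and repeat the second
column until the matrix is square. This gives a TPM satisfying the hypothesis.
Each displayed term, shifted to the rows of its block, gives a positive
multiple of a BN matrix $\langle p,q,\ldots,q\rangle$, and these matrices are
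distinct. They form a decomposition of length
$4u+3v=(4d+v)/3=\lceil 4d/3\rceil$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have obtained the lower bound theorem of Fok, Wong and Ching by marking the
first and the last term that cover each entry. Since the bound is attained for
every $d\ge2$, a stronger one must use more information about $P$. Proposition
\ref{prop:several} uses further columns. Another possibility is to adapt the
count to hypotheses that also forbid equalities between short sums of entries.

\end{document}
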